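# Dynamic Sensor Subset Selection for Tracking an Identifiable Stationary Ergodic Process: Universal Optimality and Learning Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fusion center tracks a process through sensors with known Gaussian noise, under a budget on the mean number of active sensors. Chattopadhyay and Mitra gave a convergent learning algorithm for i.i.d. processes with a parametric distribution. This paper allows arbitrary memory. If the sensor maps are continuous and jointly injective, one algorithm attains the minimum long-run mean squared error for every square-integrable stationary ergodic process, and it never exceeds the cumulative budget. Without injectivity, the same holds at every identifiable member of a known compact, continuously parametrized family of such processes with bounded second moments. The learning time is then bounded for finite-alphabet processes with mixing time $m$, observed through injective sensors. At fixed accuracy, $\exp\exp O(m)$ slots suffice, and in a fixed one-sensor model $\exp\exp\Omega(m/\log m)$ slots are necessary. If the distribution is known, or the budget is removed, $\exp O(m)$ slots suffice.

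## I. Introduction

A sensor network that monitors a physical process pays for each measurement in energy and bandwidth. It must therefore decide which sensors to activate in each slot. When the process has memory, a measurement also affects later estimates and later decisions. When the distribution is unknown, the same measurements must serve for learning.

Our starting point is the main result of Chattopadhyay and Mitra [1, Theorem 5]. It treats an i.i.d. process whose distribution has an unknown parameter. Under Lipschitz and feasibility assumptions, the parameter estimate of their GPL algorithm converges almost surely to stationary points of the expected log-likelihood. Under a further global stability assumption it converges to the true parameter. The activation law then converges to a Gibbs distribution at a fixed temperature, which in general is only near-optimal. GPL also reads all sensors in a fixed fraction of the slots, outside the budget. Markov chains with unknown dynamics are left for future work in [1].

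Work on processes with memory falls into two groups. The first assumes a state-space model. Optimal sensor querying for known models is studied in [2]. Raman, Kumar and Chattopadhyay [3] combine Gibbs sampling with online EM for an unknown Markov chain, and evaluate the method numerically. Regret bounds are known for finite partially observed decision processes under positivity and rank conditions [4], [5], and for Kalman filtering with costly queries [6].

The second group makes few assumptions on the source, but sees every noisy sample. It includes universal filtering [7] and universal scanning [8], in which the order of reading is chosen but every site is read. For passive prediction, Sharan, Kakade, Liang and Valiant [9] show that a window proportional to the mutual information between past and future suffices. We know of no earlier optimality guarantee for budgeted sensor selection over all stationary ergodic processes.

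The contributions are the following.

1. **Exact optimality with arbitrary memory (Theorem 2).** For continuous, jointly injective sensor maps, one algorithm matches the best adaptive policy that knows the distribution, for every square-integrable stationary ergodic process. All exploration is charged to the budget. For non-injective maps, the result holds at identifiable members of compact continuous families, which covers the identifiable setting of [1].
2. **Upper bounds on the learning time (Theorems 1 and 3).** Consider a finite alphabet, injective sensors, mixing time $m$ and a fixed accuracy. A horizon of $\exp O(m)$ suffices for a known distribution, and $\exp\exp O(m)$ for an unknown one.
3. **A nearly matching lower bound (Theorem 4).** For a fixed alphabet and budget, and a single sensor $z=X+v$, every algorithm needs $\exp\exp\Omega(m/\log m)$ slots. The double logarithm of the learning time is thus determined up to a factor $\log m$ in this model.

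Several ingredients are borrowed. Scoring filters from noisy data and weighting them block by block comes from [7], [8]. Sparse random probing is standard in label-efficient prediction [10, Ch. 6]. The proof of Theorem 1 combines the chain-rule argument of [9] with a search over geometric time scales, as used by Feige, Koren and Tennenholtz [11] for stateful policies. The lower bound uses the coset codes of Ozarow and Wyner [12].

Section II gives the model. Sections III and IV treat known and unknown distributions, Section V treats the learning time, and Section VI concludes. The appendices contain the proofs.

## II. System Model

The process $X=\{X(t)\}_{t\in\mathbb Z}$ takes values in $\mathbb R^q$. Its law $P$ is stationary, and $\mathbb E\|X(1)\|^2<\infty$. If sensor $k\in\{1,\dots,N\}$ is active in slot $t\ge1$, it reports
$$z_k(t)=f_k(X(t))+v_k(t).$$
The maps $f_k$ are known and measurable. The noises are centered Gaussian vectors with known positive definite covariances. They are independent of $X$, independent across $k$, and i.i.d. across $t$. The observation model of [1] has $f_k=f_0$ for all $k$.

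Write $f=(f_1,\dots,f_N)$ and $z(t)=(z_1(t),\dots,z_N(t))$. The notation $z(s{:}t)$ means $(z(s),\dots,z(t))$, and $\sigma$ denotes the time shift.

### A. Problem framework

A policy chooses the activation vector $B(t)\in\{0,1\}^N$ from its earlier observations and a private random seed. After seeing the active sensors, it declares an estimate $\hat X(t)$. It never sees $X(t)$ or its own error. The *error* and the *load* of a policy over $n$ slots are
$$\frac1n\sum_{t=1}^n\mathbb E\|X(t)-\hat X(t)\|^2\qquad\text{and}\qquad\frac1n\sum_{t=1}^n\mathbb E\|B(t)\|_1 .$$
For a budget $\bar N\in(0,N]$, the problem posed in [1] is
$$V(P)=\inf\Big\{\limsup_{n\to\infty}\text{error}\ :\ \limsup_{n\to\infty}\text{load}\le\bar N\Big\}.\tag{P1}$$
The infimum includes policies that know $P$ and have unlimited memory. Let $V_n(P)$ be the infimum of the error over $n$-slot policies with load at most $\bar N$.

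To *idle* means to activate no sensor and declare $0$. A policy with load at most $\bar N+\eta$ can be *thinned*: run it with probability $\bar N/(\bar N+\eta)$, and idle otherwise. This restores the budget and adds at most $(\eta/\bar N)\max_t\mathbb E\|X(t)\|^2$ to the error.

## III. Stationary Process with Known Distribution

### A. Reduction to finite horizons

**Lemma 1.** *For every stationary $P$, $V(P)=\inf_nV_n(P)$.*

The proof is in Appendix A.

### B. A countable family of rules

The *excess* in slot $t$ is
$$\|X(t)-\hat X(t)\|^2-\|X(t)\|^2=\|\hat X(t)\|^2-2\langle X(t),\hat X(t)\rangle .$$
It vanishes when the estimate is $0$. If $\|\hat X(t)\|\le K$ with $K\ge1$, its absolute value is at most $2K^2(1+\|X(t)\|)$.

For a $d$-slot policy $\pi$ with bounded estimates, let $\psi_\pi(x)$ be its expected excess per slot given $X=x$. For $n\ge d$, define an $n$-slot policy $\pi[n]$ as follows. Idle for a time uniform on $\{0,\dots,d-1\}$, run independent copies of $\pi$ for as long as they fit, and then idle. Each admissible starting position is used with probability $1/d$. Hence the conditional excess per slot of $\pi[n]$ is
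$$\frac1n\sum_{s=0}^{n-d}\psi_\pi(\sigma^sx).\tag{1}$$

A *rule* is a deterministic policy for some finite number $d$ of slots, with three properties:

- It makes at most $\bar Nd$ activations on every path.
- It sees each observation only through a quantizer whose cells are finitely many rational boxes and the complement of their union.
- Its estimates are rational.

There are countably many rules. List them as $\pi_1,\pi_2,\dots$, let $d_i$ be the length of $\pi_i$, and put $\psi_i=\psi_{\pi_i}$.

**Lemma 2.** *If $P$ is stationary and ergodic, then $V(P)=\mathbb E\|X(1)\|^2+\inf_i\mathbb E\psi_i(X)$.*

The proof is in Appendix B.

### C. Convergence rate of the finite-horizon values

Let $\beta(k)$ be the total variation distance between the law of $(\{X(t)\}_{t\le0},\{X(t)\}_{t\ge k})$ and the product of its two marginals. For a finite alphabet $\mathcal X\subset\mathbb R^q$ and $m\ge1$, let $\mathcal M_m$ be the class of stationary $\mathcal X$-valued processes with
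$$\beta(k)\le2e^{-k/m}\qquad\text{for all }k\ge1 .$$
We call $m$ the mixing time.

**Theorem 1.** *Let $\mathcal X$ be finite and let $f$ be injective on $\mathcal X$. There is a constant $C$, depending only on $\mathcal X$, the sensors and $\bar N$, such that for all $P\in\mathcal M_m$ and all integers $A\ge2$, $J\ge1$,*
$$V_{A^J}(P)\le V(P)+C\big(A^{-1}+\sqrt{m/J}\big).$$
*If $\bar N=N$, then $V_n(P)\le V(P)+C\sqrt{m/n}$ for every $n$.*

The proof is in Appendix C.

## IV. Stationary Ergodic Process with Unknown Distribution

We need **one** of the following two assumptions.

**Assumption 1 (no model).** The map $f$ is continuous and injective. The law $P$ is any stationary ergodic law with finite second moment.

**Assumption 2 (identifiable model).** $P=P_{\theta_0}$ belongs to a known family $\{P_\theta\}$ of stationary ergodic laws, indexed by a compact metric space $\Theta$. The second moments are bounded over $\Theta$, and the finite-dimensional laws of $\{(X(t),f(X(t)))\}$ are weakly continuous in $\theta$. No $\theta\ne\theta_0$ gives the process $z$ the same law as $\theta_0$ does.

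### A. Scoring the rules

The algorithm occasionally reads all sensors for a block of slots. Such a block is called a *probe*. At stage $j$, one probe is used to score the first $j$ rules.

**Lemma 3.** *Under either assumption there are block lengths $n_j\ge j\max_{i\le j}d_i$ and bounded measurable scores $h_{j,i}$, $i\le j$, which do not depend on the true law and have the following property. Let $\Psi_{j,i}(x)$ be the quantity (1) for $\pi_i[n_j]$, and let*
$$H_{j,i}(x)=\mathbb E[h_{j,i}(z(1{:}n_j))\mid X=x].$$
*Then, for all $i\le j$,*
$$-e_j(X)\le H_{j,i}(X)-\Psi_{j,i}(X)\le e_j(X)+\varepsilon_{j,i}.\tag{2}$$
*Here the functions $e_j\ge0$ satisfy $\sum_j\mathbb Ee_j(X)<\infty$, and the numbers $\varepsilon_{j,i}\ge0$ tend to $0$ as $j\to\infty$ for each fixed $i$.*

The scores are constructed in Appendix D.

### B. The Probe and Weight (PW) algorithm

For $j\ge2$, let $K_j\ge1$ bound the estimates of the first $j$ rules, and let $\bar h_j\ge1$ bound $|h_{j,i}|$ for $i\le j$. Set
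$$M_j=\lceil2j^2\bar h_j^2\ln j\rceil,\qquad D_j=\lceil(M_j+1)n_jN/\bar N\rceil,\qquad L_j=D_j+(jM_j+1)n_j .$$

> **PW algorithm.** When $t$ slots have elapsed and no episode is running, find the largest $j\ge2$ with $L_jK_j^4\le\sqrt t$. If there is none, idle for one slot. Otherwise run the following episode of $L_j$ slots, with fresh randomness.
>
> 1. Draw $U$ uniformly from $\{0,\dots,n_j-1\}$ and idle for $D_j+U$ slots. Give each of the first $j$ rules weight $1$.
> 2. Run $M_j$ batches, each of $j$ blocks of $n_j$ slots. In each batch:
>    - Draw an index $I$ with probability proportional to the weights. Independently, choose one block uniformly to be the probe.
>    - In the probe, read all sensors and declare $0$. In every other block, run $\pi_I[n_j]$.
>    - At the end of the batch, multiply weight $i$ by $\exp\big(-\sqrt{2\ln j/M_j}\;h_{j,i}/\bar h_j\big)$, with the score evaluated on the probe.
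> 3. Idle for $n_j-U$ slots.

The initial idle period pays for the probes in advance. The random delays are needed because a process that is ergodic under $\sigma$ need not be ergodic under $\sigma^{n_j}$.

### C. Convergence of PW

**Theorem 2.** *Under Assumption 1 or Assumption 2, PW satisfies*
$$\sum_{t=1}^T\|B(t)\|_1\le\bar NT\qquad\text{for every $T$, on every path.}$$
*Its realized error $\mathcal E_T=T^{-1}\sum_{t\le T}\|X(t)-\hat X(t)\|^2$ satisfies*
$$\limsup_{T\to\infty}\mathcal E_T=V(P)\ \text{ almost surely},\qquad\mathbb E|\mathcal E_T-V(P)|\to0 .$$
*In particular, PW solves (P1) exactly. If $f$ is not injective, no single policy solves (P1) for all square-integrable stationary ergodic laws.*

The proof is in Appendix E. Three observations relate the theorem to [1].

- An i.i.d. family with bounded second moments and densities continuous in $\theta$ satisfies the continuity requirement of Assumption 2, by Scheffé's lemma. Identifiability allows the likelihood to have spurious local maxima. It replaces the global stability assumption of [1], and no assumption on a Lagrange multiplier is needed.
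- The theorem covers stationary ergodic Markov and hidden Markov processes with unknown dynamics. Under Assumption 1 it needs no knowledge of the hidden state space or of a mixing rate.
- The improvement is statistical. PW enumerates rules, and we make no claim that it is computationally efficient.

## V. Learning Time

Let $T^*(m,\epsilon)$ be the least $T$ for which one $T$-slot policy has load at most $\bar N$ and error at most $V(P)+\epsilon$ under every $P\in\mathcal M_m$. The policy may depend on $m$ and $\epsilon$. As in (P1), the budget here is in expectation.

### A. Upper bound

**Theorem 3.** *Let $\mathcal X$ be finite and let $f$ be injective on $\mathcal X$. There is a constant $C$, depending only on $\mathcal X$, the sensors and $\bar N$, such that for $m\ge1$ and $0<\epsilon\le1/2$,*
$$T^*(m,\epsilon)\le\exp\exp\big(Cm\,\epsilon^{-2}\log(1/\epsilon)\big).$$
*If $\bar N=N$, then $T^*(m,\epsilon)\le\exp(Cm\,\epsilon^{-2})$.*

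The proof, in Appendix F, uses a separate policy that first explores and then commits.

### B. Lower bound

**Theorem 4.** *Consider one sensor $z(t)=X(t)+v(t)$ with standard Gaussian noise. For every $K\ge1$ there are a finite alphabet $\mathcal X\subset\mathbb R$, a budget $\bar N\in(0,1)$ and a constant $c>0$ such that the following holds for all large $m$. If*
$$T\le\exp\exp(cm/\log m),$$
*then every $T$-slot policy with load at most $\bar N$ throughout $\mathcal M_m$ has error greater than $K\,V(P)+1$ under some $P\in\mathcal M_m$.*

The proof is in Appendix G. The alphabet is very large, but it does not depend on $m$. In this model, Theorems 3 and 4 give, for every fixed $\epsilon\le1/2$ and all large $m$,
$$c\,\frac m{\log m}\le\log\log T^*(m,\epsilon)\le C_\epsilon\,m .$$

The hard process occasionally moves its useful data to an unusual position. It announces each move in a label that can be interpreted only with an unbroken record of earlier data. The required record lengths range over many scales, so one missed move leads to further misses. At the longest scale the label also involves an unknown function, which takes doubly exponential time to learn.

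## VI. Conclusions

With continuous injective sensors, or within an identifiable compact model, budgeted sensor selection can be learned exactly for square-integrable stationary ergodic processes. For finite alphabets, the worst-case learning time can be doubly exponential in $m^{1-o(1)}$, where $m$ is the mixing time. Closing the factor $\log m$ between Theorems 3 and 4 remains open, as does the sharp dependence on the accuracy.

## Appendix A: Proof of Lemma 1

By stationarity, repeating an $n$-slot policy preserves its error and load. Hence $V\le V_n$ for every $n$.

Conversely, take a policy feasible for (P1) and any $\eta>0$. Its load over $n$ slots is at most $\bar N+\eta$ for all large $n$. By thinning, its error is then at least $V_n-(\eta/\bar N)\mathbb E\|X(1)\|^2$. Let $n\to\infty$ and then $\eta\to0$. ∎

## Appendix B: Proof of Lemma 2

Every rule has error at least $V$, by Lemma 1.

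For the other direction, fix $\eta>0$. By Lemma 1 there is a $d$-slot policy $\pi$ with error less than $V+\eta$ and load at most $\bar N$. Idling with a small probability makes its load strictly less than $\bar N$. Projecting onto a large ball makes its estimates bounded. Both changes can be made while keeping the error below $V+\eta$. By (1), $\pi[n]$ also has error below $V+\eta$ for large $n$. Fix such an $n$.

Run $\pi[n]$ independently $r$ times in succession. Let $\gamma(x)$ be the load of $\pi$ given $X=x$. Given $X$, the activation counts of the $r$ runs are independent and bounded, and their total mean is at most $\sum_{s=0}^{rn-1}\gamma(\sigma^sX)$. Since $\mathbb E\gamma(X)<\bar N$, Birkhoff's theorem and Chebyshev's inequality show that the total exceeds $\bar Nrn$ with probability tending to $0$ as $r\to\infty$.

Make the policy idle from the moment it would exceed $\bar Nrn$ activations. The estimates are bounded and $X(1)$ is square-integrable. So, by Cauchy–Schwarz, a change on an event of vanishing probability has a vanishing effect on the excess per slot. For large $r$ the error is therefore still below $V+\eta$. Fix a value of the seed for which this remains true.

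The policy now consists of finitely many bounded measurable functions of the observations. Approximate them in probability, under the law of the observations that this policy generates, by rational-valued functions of quantized observations, keeping the activations in $\{0,1\}^N$. Again force idling before the budget would be exceeded. Run both policies on the same process and noise. With probability arbitrarily close to $1$, all their activations agree and all their estimates are close. This gives a rule with error below $V+\eta$. ∎

## Appendix C: Proof of Theorem 1

Projection onto the convex hull of $\mathcal X$ does not increase the error, so all estimates may be taken bounded.

The densities of $z(t)$ given $X(t)=x$, for $x\in\mathcal X$, are Gaussian with distinct means and a common covariance. They are therefore linearly independent. Their dual basis in $L^2$, taken within their span, consists of bounded functions $g_x$ with
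$$\mathbb E[g_x(z(t))\mid X]=\mathbf 1\{X(t)=x\}.\tag{3}$$
Put $\kappa=\sup_z\sum_x|g_x(z)|\ge1$.

*1) Information between past and future.* Write $X^-=\{X(t)\}_{t\le0}$. The chain rule, applied backwards in time, gives
$$I(X^-;X(1{:}n))=\sum_{t=1}^nI\big(X^-;X(t)\mid X(t+1{:}n)\big).$$
Compare the conditional law of $X(t)$ given $(X^-,X(t+1{:}n))$ with its conditional law given $X(t+1{:}n)$. By the triangle inequality, their mean total variation distance is at most $2\beta(t)$. Entropy on a finite alphabet is $\tfrac12$-Hölder in total variation. Hence
$$I(X^-;X(1{:}n))\le C\sum_{t\ge1}\sqrt{\beta(t)}\le C'm .\tag{4}$$

*2) A policy with a head start.* Take a $d$-slot policy with load at most $\bar N$ and error at most $V+\eta$. Repeat it from slot $1-U$ onwards, where $U$ is uniform on $\{0,\dots,d-1\}$ and the noise is extended to negative times. Let $W$ consist of $U$, all the seeds, and $z(1-U{:}0)$.

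In every slot $t\ge1$, the activation and the estimate are functions of $(W,z(1{:}t))$. The expected squared error in that slot is at most $V+\eta$, and the expected number of activations is at most $\bar N$. By (4) and data processing, $I(W;z(1{:}n))\le C'm$ for all $n$.

*3) Imitating the head start.* Let $s<s'$. Draw $W'$ from the conditional law of $W$ given $z(1{:}s)$, using fresh randomness. By Pinsker's inequality, the laws of $(W,z(1{:}s'))$ and $(W',z(1{:}s'))$ are within
$$\tau=\sqrt{\tfrac12I\big(W;z(s+1{:}s')\mid z(1{:}s)\big)}$$
in total variation.

For $s<t\le s'$, the noise in slot $t$ is independent of $(X,W,W',z(1{:}t-1))$. So (3) gives, for every measurable set $E$,
$$\mathbb P\big((W,z(1{:}t-1))\in E,\ X(t)=x\big)=\mathbb E\big[\mathbf 1_E(W,z(1{:}t-1))\,g_x(z(t))\big],$$
and the same identity holds for $W'$. The laws of $(W,z(1{:}t-1),X(t))$ and $(W',z(1{:}t-1),X(t))$ are thus within $\kappa\tau$. Appending $z(t)$ applies the same channel to both, and does not increase the distance.

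Now read all sensors for $s$ slots, draw $W'$, and continue until slot $s'$ as the policy of step 2 would with $W'$ in place of $W$. This is a legitimate $s'$-slot policy. Its error and load exceed $V+\eta$ and $\bar N$ by at most $C(s/s'+\tau)$. After thinning,
$$V_{s'}\le V+\eta+C(s/s'+\tau).$$

*4) Choosing the scale.* Among the $J$ pairs $(s,s')=(A^i,A^{i+1})$, $0\le i<J$, the chain rule gives one with $\tau^2\le C'm/(2J)$. Since $s'$ divides $A^J$, we have $V_{A^J}\le V_{s'}$. Letting $\eta\to0$ proves the first bound.

If $\bar N=N$, read all sensors and redraw $W'$ in each slot $t$, using $(s,s')=(t-1,t)$. By the chain rule and Cauchy–Schwarz, the average of $\tau$ over $t\le n$ is at most $\sqrt{C'm/(2n)}$. This proves the second bound. ∎

## Appendix D: Proof of Lemma 3

A Gaussian law is continuous in total variation as a function of its mean. Hence $\psi_i(x)$ is a continuous function of the pairs $(x(t),f(x(t)))$, $1\le t\le d_i$. It grows at most linearly in $x$.

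*1) Under Assumption 1.* Take $n=n_j=j\max_{i\le j}d_i$ and $\rho=2^jK_j^2n$. Write $x^*=\max_{1\le t\le n}\|x(t)\|$, so that $|\Psi_{j,i}(x)|\le2K_j^2(1+x^*)$.

On the compact set $\{x^*\le\rho\}$, the map $F(x)=(f(x(1)),\dots,f(x(n)))$ has a continuous inverse. By Tietze's theorem, $\Psi_{j,i}\circ F^{-1}$ extends to a compactly supported continuous function bounded by $2K_j^2(1+\rho)$.

Functions with smooth, compactly supported Fourier transforms are uniformly dense in $C_0$. Choose a real such function $\phi$ within $2^{-j}$ of the extension. Divide its Fourier transform by the characteristic function of the noise block $v$, and invert. This gives a bounded function $h_{j,i}$ with $\mathbb Eh_{j,i}(y+v)=\phi(y)$ for all $y$.

Thus (2) holds with $\varepsilon_{j,i}=0$ and
$$e_j(x)=2^{-j}+4K_j^2(1+x^*)\mathbf 1\{x^*>\rho\}.$$
Moreover $\mathbb Ee_j(X)\le2^{-j}+8K_j^2n\,\mathbb E\|X(1)\|^2/\rho$, which is summable in $j$.

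*2) Under Assumption 2.* Choose bounded continuous functions $\phi_1,\phi_2,\dots$, each of finitely many coordinates of $z$, whose means determine the law of $z$. For $\phi$ equal to any $\phi_l$ or $\psi_i$, put
$$a_n(\theta)=\mathbb E_\theta\Big|\frac1n\sum_{s=0}^{n-1}\phi\circ\sigma^s-\mathbb E_\theta\phi\Big| .$$
Bounded second moments give uniform integrability, so $\mathbb E_\theta\phi$ and $a_n(\theta)$ are continuous in $\theta$. The ergodic theorem gives $a_n(\theta)\to0$ for each $\theta$. The triangle inequality gives $a_n\le a_k+(k/n)a_1$ for $n\ge k$. Covering $\Theta$ by finitely many open sets, on each of which some $a_k$ is small, shows that $a_n\to0$ uniformly.

Let $\mu_i(\theta)=\mathbb E_\theta\psi_i(X)$ and $b_j=1+\max_{i\le j}\max_\theta|\mu_i(\theta)|$. Given a probe, let $\Theta_j$ be the set of $\theta$ for which the means of $\phi_1,\dots,\phi_j$ are within $1/j$ of their empirical averages over the probe. By the uniform convergence, we can choose $n_j$ so large that, for all $\theta$,
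$$\mathbb P_\theta(\theta\notin\Theta_j)\le2^{-j}/b_j,\qquad\mathbb E_\theta\max_{i\le j}|\Psi_{j,i}(X)-\mu_i(\theta)|\le2^{-j}.$$

Define $h_{j,i}=\max_{\theta\in\Theta_j}\mu_i(\theta)$, or $0$ if $\Theta_j$ is empty. This is measurable by compactness. Let $\varepsilon_{j,i}$ be the maximum of $\mu_i(\theta)-\mu_i(\theta_0)$ over those $\theta$ whose first $j$ means are within $2/j$ of the means under $\theta_0$. By identifiability these compact sets decrease to $\{\theta_0\}$, so $\varepsilon_{j,i}\to0$.

When $\theta_0\in\Theta_j$, we have $0\le h_{j,i}-\mu_i(\theta_0)\le\varepsilon_{j,i}$. Therefore (2) holds with
$$e_j(X)=\max_{i\le j}|\Psi_{j,i}(X)-\mu_i(\theta_0)|+2b_j\,\mathbb P(\theta_0\notin\Theta_j\mid X),$$
whose mean is at most $3\cdot2^{-j}$. ∎

## Appendix E: Proof of Theorem 2

*1) The budget.* The first $D_j$ slots of an episode save at least $(M_j+1)n_jN$ activations. This pays for all $M_j$ probes and for one unfinished block. Every completed non-probe block uses at most $\bar Nn_j$ activations. So the budget holds at all times.

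*2) One episode.* We use the following bound [10, Theorem 2.2]. Take any $M$ loss vectors in $[0,1]^j$. Exponential weights with rate $\sqrt{8\ln j/M}$ has total weighted loss at most that of any fixed index plus $\sqrt{(M/2)\ln j}$. After rescaling to our scores, the additive term is $\bar h_j\sqrt{2M_j\ln j}\le M_j/j$.

Fix a rule $i$ and an episode of stage $j\ge i$. Condition on $X$ and $U$. In each batch, $I$ is independent of the position and the noise of that batch's probe. Evaluating each function at the shift where its block starts, we get
$$\sum_{\text{blocks}}\mathbb EH_{j,I}=j\sum_{\text{probes}}\mathbb Eh_{j,I}\le j\sum_{\text{probes}}\mathbb Eh_{j,i}+M_j=\sum_{\text{blocks}}\Big(H_{j,i}+\frac1j\Big).$$

A block is not a probe with probability $1-1/j$, and then its conditional excess is $n_j\Psi_{j,I}$. All other slots have zero excess. Let $Y$ be the total excess of the episode. Apply both sides of (2) and average over $U$ to obtain
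$$\mathbb E[Y\mid X]\le\Big(1-\frac1j\Big)\sum_{s\in\mathcal W}\Big[\Psi_{j,i}(\sigma^sX)+2e_j(\sigma^sX)+\varepsilon_{j,i}+\frac1j\Big].\tag{5}$$
Here $\mathcal W$ is the set of $jM_jn_j$ consecutive shifts at which a block can start.

*3) Summing over episodes.* By (1), the $\Psi$ terms in (5) equal $\sum_uc_u\psi_i(\sigma^uX)$. The weights $c_u\in[0,1]$ are deterministic and supported in the episode. They sum to $(j-1)M_j(n_j-d_i+1)=(1-o(1))L_j$. The stage tends to infinity with time, so the Cesàro mean of the weights tends to $1$.

For any $\rho>0$,
$$(1-c_u)|\psi_i|\le\rho(1-c_u)+|\psi_i|\mathbf 1\{|\psi_i|>\rho\}.$$
Applying Birkhoff's theorem and then letting $\rho\to\infty$ shows that $T^{-1}\sum_{u<T}c_u\psi_i(\sigma^uX)\to\mathbb E\psi_i(X)$, almost surely and in $L^1$.

From any stage $j_0$ onwards, $e_j$ is dominated by the integrable function $\sum_{j\ge j_0}e_j$, to which Birkhoff's theorem also applies. The terms $\varepsilon_{j,i}+1/j$, and the finitely many earlier episodes, contribute $o(T)$.

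*4) Fluctuations.* Suppose episode $p$ has stage $j$, starts after $t_p$ slots, and has total excess $Y_p$. Every partial sum of its excess is bounded in absolute value by
$$\bar Y_p=2K_j^2\sum_{t\in\text{episode }p}(1+\|X(t)\|).$$
We have $\mathbb E\bar Y_p^2\le CK_j^4L_j^2\le C(t_{p+1}-t_p)\sqrt{t_p}$ and $t_{p+1}\le t_p+\sqrt{t_p}$. Hence $\sum_p\mathbb E\bar Y_p^2/t_p^2<\infty$.

It follows that $\bar Y_p/t_p\to0$ almost surely and in $L^2$, so an unfinished episode is negligible. The episodes are independent given $X$, so the variables $Y_p-\mathbb E[Y_p\mid X]$ are martingale differences. By martingale convergence and Kronecker's lemma, their partial sums are $o(t_p)$ almost surely and in $L^2$.

*5) Conclusion.* For every $i$ and $j_0$, we have bounded $\mathcal E_T$ above by variables that converge, almost surely and in $L^1$, to
$$\mathbb E\|X(1)\|^2+\mathbb E\psi_i(X)+2\sum_{j\ge j_0}\mathbb Ee_j(X).$$
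By Lemmas 2 and 3, the infimum of these limits is $V$. Thus $\limsup\mathcal E_T\le V$ almost surely, and $\mathbb E(\mathcal E_T-V)^+\to0$.

Step 1 and Lemma 1 give $\mathbb E\mathcal E_T\ge V$. Hence $\mathbb E|\mathcal E_T-V|\le2\,\mathbb E(\mathcal E_T-V)^+\to0$. A subsequence then converges to $V$ almost surely, so the limit superior equals $V$.

*6) Necessity of injectivity.* Suppose $f(x)=f(x')$ with $x\ne x'$. The constant processes $x$ and $x'$ both have $V=0$, and they produce the same observation law. The errors of any one policy under these two laws sum to at least $\|x-x'\|^2/2$. ∎

## Appendix F: Proof of Theorem 3

Fix $\eta\in(0,1/2]$. Take $n=\lceil1/\eta\rceil^{\lceil m/\eta^2\rceil}$, or $n=\lceil m/\eta^2\rceil$ if $\bar N=N$. By Theorem 1, $V_n\le V+C\eta$ throughout $\mathcal M_m$. Let $p$ be the law of $X(1{:}n)$.

Read all sensors for $M$ blocks of $n$ slots. For $x\in\mathcal X^n$, let $\tilde p(x)$ be the average over these blocks of $\prod_{t=1}^ng_{x_t}(z(t))$, with $g$ as in (3). This estimate is unbiased. Terms that are $i$ blocks apart have covariance at most $2\kappa^{2n}\beta(i)$ in absolute value, so the variance is at most $Cm\kappa^{2n}/M$.

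Let $\hat p$ be the point nearest to $\tilde p$ in a fixed finite $\eta$-net of the probability simplex, in the $\ell^1$ norm. With $M=\lceil m(\kappa|\mathcal X|)^{2n}/\eta^2\rceil$, we get $\mathbb E\|\hat p-p\|_1\le C\eta$.

For each net point, fix an $n$-slot policy that has load at most $\bar N$ and is $\eta$-optimal under that law. Errors and loads are $C$-Lipschitz in the block law. By thinning, so is the optimal value.

Run the policy belonging to $\hat p$ on the next $\lceil M/\eta\rceil$ blocks. The $i$th of these blocks is within $\beta(i)$ of being independent of $\hat p$. The average of these $\beta(i)$ is at most $Cm\eta/M\le C\eta$. Exploration occupies a fraction at most $\eta$ of the slots.

The whole policy therefore has error at most $V+C\eta$ and load at most $\bar N+C\eta$, uniformly over $\mathcal M_m$. Thin it, and take $\eta$ to be a small constant multiple of $\epsilon$. The horizon is at most $e^{Cn}m/\eta^3$, which gives both bounds. ∎

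## Appendix G: Proof of Theorem 4

The notation in this appendix is local. Fix the constants
$$L=2^{10},\qquad h=32L,\qquad r=256h,\qquad D=L+3+r/8,\qquad\bar N=7/D .$$
Let $a=5(2^r+3)$ and $A=a\sqrt{K(D+1)}$, and take
$$\mathcal X=\{5,10,\dots,a\}\cup\{-A,A\}.$$
Of the small symbols, $2^r$ represent the elements of a field $\mathbb A$. Two more are used only for synchronization, and the last is a blank.

Let $J$ be large; all $o(1)$ terms refer to $J\to\infty$. Let $\mathbb F$ be a field whose size is a power of two in $[2LJ,4LJ)$. Put
$$n=2^J,\qquad b=30J,\qquad\ell=8b\log_2|\mathbb F|,\qquad R=r\ell/8,\qquad\mathcal S=\{h,2h,4h,\dots,n\}.$$
Thus $\ell=\Theta(J\log J)$. We construct laws $P_G\in\mathcal M_{C\ell}$ with $V(P_G)\le a^2+o(1)$. We then show that every policy with horizon $T\le2^n$ that meets the budget under all of them has error at least $7Ka^2$ under one of them.

### 1) Codes

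There is a linear map $\mathbb A^{\ell/4}\times\mathbb A^{\ell/4}\to\mathbb A^\ell$, taking a message and a uniform random pad to a codeword, with two properties:

- Distinct inputs give codewords at Hamming distance greater than $\ell/8$.
- For each fixed message, any $\ell/8$ coordinates of the codeword are jointly uniform.

To see this, choose the matrix uniformly at random. There are at most $2^\ell|\mathbb A|^{\ell/8}$ vectors of weight at most $\ell/8$. Each is the image of a nonzero input with probability at most $|\mathbb A|^{-\ell/2}$. Each nonzero one is orthogonal to all pad columns with probability $|\mathbb A|^{-\ell/4}$. The union bound is less than $1$.

We also fix a *sync word* of length $\ell$ over the two synchronization symbols. We require it to disagree with each of its shifts by $1\le d<\ell/2$ in more than $\ell/8$ overlapping positions. For a random word, the disagreements at a given shift are independent fair bits. Hoeffding's inequality and a union bound show that such a word exists.

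### 2) The process

Time is divided into rounds $i\in\mathbb Z$. The following *fresh variables* are drawn independently for each round:

- A scale $\Lambda_i\in\mathcal S\cup\{0\}$, with $\mathbb P(\Lambda_i=\lambda)=8/\lambda$ for $\lambda\in\mathcal S$. Thus $\mathbb P(\Lambda_i\ne0)\le1/(2L)$ and $\mathbb E\Lambda_i\le8J$.
- $L$ independent uniform messages in $\{\pm1\}^R\times\mathbb F^b$.
- A *valid index* $\kappa_i$, equal to $1$ if $\Lambda_i=0$ and uniform on $\{1,\dots,L\}$ otherwise.
- A uniform vector in $\mathbb F^{\mathcal S}$, and independent pads for all codewords.

Let $(U_i,W_i)$ be the message with index $\kappa_i$. Given vectors $c_1,\dots,c_n\in\mathbb F^b$, to be fixed in step 3, and a function $G:\{\pm1\}^{nR}\to\mathbb F$, define
$$S_i^\lambda=\sum_{d=1}^\lambda\langle c_d,W_{i-d}\rangle+\mathbf 1\{\lambda=n\}\,G(U_{i-n},\dots,U_{i-1}),\qquad\lambda\in\mathcal S .$$
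The *label* $\Gamma_i$ is the fresh vector in $\mathbb F^{\mathcal S}$. If $\Lambda_i\ne0$, its coordinate $\Lambda_i$ is overwritten by $S_i^{\Lambda_i}$.

The *content* of round $i$ has $D\ell$ symbols, in this order:

1. the sync word;
2. a codeword for $\Gamma_i$;
3. codewords for the $L$ messages, called *boxes*;
4. a codeword for $\kappa_i$;
5. the $R$ *sign slots* $AU_i$.

Each encoded object fits in the $r\ell/4$ bits of a code message. Each round begins with a pause of blanks before its content. The pause lengths are i.i.d. uniform on $\{1,\dots,\ell\}$ and independent of the contents. Taking the stationary version of the renewal process of round boundaries gives a stationary law $P_G$.

### 3) Mixing

Consider a gap consisting of rounds $1,\dots,g$. Let $I=\{i>g:\Lambda_i\ge i-g\}$. Call $i\in I$ *long* if $\Lambda_i\ge i-1$. The overwritten label coordinate of round $i\in I$ depends on $W_1,\dots,W_g$ through the linear form
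$$F_i=\sum_{1\le u\le g,\ i-u\le\Lambda_i}\langle c_{i-u},W_u\rangle .$$
Call the gap *bad* if $\sum_{i\in I}\alpha_iF_i$ vanishes identically for some $\alpha\in\mathbb F^I$ that is nonzero at a long index. Let $\varphi_g$ be the probability of this event over the scales.

Choose the $c_d$ independently and uniformly, and fix the scales and such an $\alpha$. Vanishing means that, for each $u=1,\dots,g$,
$$\sum_{i\in I,\ i-u\le\Lambda_i}\alpha_ic_{i-u}=0 .$$
Let $i(u)$ be the least index in this sum with $\alpha_i\ne0$. It exists because a long index occurs in every sum. The index sets grow with $u$, so $i(u)-u$ is strictly decreasing. Each equation thus contains a vector $c_{i(u)-u}$ that is absent from the earlier equations. All $g$ equations hold with probability $|\mathbb F|^{-bg}$.

A union bound over $\alpha$ gives probability at most $\min(1,|\mathbb F|^{|I|-bg})\le2^{|I|-bg}$. Since $|I|$ is a sum of independent indicators with total mean $\mathbb E\Lambda_1$, we have $\mathbb E2^{|I|}\le e^{8J}$. Hence the mean over $c$ of $\sum_{g\ge1}2^{bg/2}\varphi_g$ is at most $2e^{8J}2^{-15J}\le1$. Fix $c_1,\dots,c_n$ such that
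$$\varphi_g\le2^{-bg/2}\qquad\text{for all }g\ge1 .\tag{6}$$

Suppose the gap is not bad. Then the image of $(F_i)_{i\in I}$ contains every vector supported on the long indices. Condition on all fresh variables except $W_1,\dots,W_g$. The overwritten coordinates of the long rounds are then uniform and independent of the other overwritten coordinates. Nothing else after the gap depends on rounds $\le0$.

Badness depends only on the scales after the gap. So, off an event of probability $\varphi_g$, the contents after the gap have a conditional law that does not depend on the fresh variables of rounds $\le0$. For every $G$, the contents on the two sides of the gap are therefore within $\varphi_g$ of being independent.

Next consider the round boundaries. The time remaining in the current round is a Markov chain. Two copies have first round ends less than $(D+1)\ell$ apart. Their next pauses can be coupled so that, with probability at least $1/2$, the offset decreases by $\ell/2$ or becomes zero. So the copies coalesce within $(2D+3)(D+1)\ell$ slots with probability at least $2^{-(2D+2)}$. The mixing coefficient of this chain at lag $k$ is therefore at most $Ce^{-k/(C\ell)}$.

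At least $k/((D+1)\ell)-2$ whole rounds separate slots $0$ and $k$. The contents are stationary and independent of the boundaries. Adding the two bounds gives $\beta(k)\le C'e^{-k/(C'\ell)}$. Since also $\beta(k)\le1$, we obtain $P_G\in\mathcal M_{C\ell}$ for a constant $C$ independent of $J$ and $G$.

### 4) A policy that knows $G$

Use a horizon of $n^2D\ell$ slots, and round each observation to the nearest symbol. A rounding error requires $|v(t)|\ge2.5$, which has probability less than $1/32$. Because $\ell/J\to\infty$, with probability $1-o(1)$ every window of $\ell$ slots contains fewer than $\ell/16$ such noise values.

On this event every codeword that is read is decoded correctly. Sync words are also located exactly, because every misaligned window differs from the sync word in more than $\ell/8$ places.

The policy first reads everything, until it has decoded $n$ complete rounds. In each later round it proceeds as follows:

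- It reads the pause, the sync word, the label, box $1$ and the valid index.
- It computes $S_i^\lambda$ for all $\lambda\in\mathcal S$. If $\Gamma_i^\lambda=S_i^\lambda$ for some $\lambda$, it also reads all the other boxes.
- It declares $AU_i$ in the sign slots and $0$ elsewhere.

If there is no match, then $\Lambda_i=0$ and box $1$ is valid. So the policy always obtains $(U_i,W_i)$.

A match has probability at most $1/(2L)+J/|\mathbb F|\le1/L$. After the start-up, the policy therefore makes at most $6\ell$ reads per round on average. Including the start-up and decoding failures, its load is at most $6/D+o(1)\le\bar N$. Lemma 1 gives
$$V(P_G)\le a^2+o(1)\qquad\text{uniformly in }G .\tag{7}$$

### 5) Averaging over $G$

Take any $T$-slot policy with $T\le2^n$ and load at most $\bar N$ under every $P_G$. We may clip its estimates to $[-A,A]$. Repetition preserves error and load under stationary laws, so we may also assume $2^n\le T\le2^{n+1}$. Number the rounds so that round $1$ contains slot $1$.

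Let $\tilde P$ be the law obtained by replacing each term $G(U_{i-n},\dots,U_{i-1})$ with a new uniform fresh variable of round $i$. Two different windows of $U$ coincide with probability $2^{-nR}$, even when they overlap. A uniformly random $G$ takes independent uniform values at distinct arguments. So, on the first $T$ slots, $\tilde P$ is within $T^22^{-nR}=o(1)$ of the average of the laws $P_G$.

From now on we work under $\tilde P$. Put $\nu=\lfloor T/((D+1)\ell)\rfloor$, so that rounds $1,\dots,\nu$ end by slot $T$. The expected number of reads is at most $(7/D+o(1))T\le8\ell\nu$.

Call a box *opened* if more than $\ell/8$ of its slots are read. Let $O_i$ be the number of opened boxes in round $i$. Then
$$\mathbb E\sum_{i=1}^\nu O_i\le64\nu .\tag{8}$$

Call a round *missed* if its valid box is not opened. Round $0$ is missed. Let the *age* $a_i\ge1$ be the distance from $i$ to the last missed round before $i$. Then $a_1=1$ and $a_{i+1}=a_i+1-a_i\mathbf 1\{i\text{ missed}\}$. Summing gives
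$$\sum_{i=1}^\nu a_i\mathbf 1\{i\text{ missed}\}\le\nu .\tag{9}$$

### 6) What a missed round hides

Fix a round $u$. Condition on the round boundaries, the seed, all the noise, and all fresh variables except the message and pad of the valid box of round $u$. The policy is then a deterministic function of the symbols it has read.

Consider a transcript of symbols read that contains $k\le\ell/8$ symbols of this box. Given $(U_u,W_u)$, its likelihood is $|\mathbb A|^{-k}$ times the indicator that the symbols read elsewhere agree with it. This has two consequences when round $u$ is missed.

**(a)** Before a sign slot of round $u$, the symbols read elsewhere depend on $U_u$ only through the earlier signs. The current sign is therefore conditionally fair. If that slot is not read, its conditional squared error is at least $A^2$.

**(b)** Before a later round $i$, the symbols read elsewhere depend on $W_u$ only through its inner products with the vectors in
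$$\mathcal C_{u,i}=\{c_{s-u}:u<s<i,\ \Lambda_s\ge s-u\}.$$
The conditional law of $W_u$ is invariant under adding any vector orthogonal to $\mathcal C_{u,i}$. Hence, if $i-u\le n$ and $c_{i-u}\notin\operatorname{span}\mathcal C_{u,i}$, then $\langle c_{i-u},W_u\rangle$ is conditionally uniform.

Call round $i$ *regular* if $c_{i-u}\notin\operatorname{span}\mathcal C_{u,i}$ for every $u\in[i-n,i-1]$. Suppose this fails for some $u$, and also $\Lambda_i=n$. Then the one-round gap $\{u\}$ is bad. The event $\Lambda_i=n$ is independent of the earlier scales and has probability $8/n$. So (6) gives
$$\mathbb P(i\text{ is not regular})\le n^2\varphi_1/8=o(1).\tag{10}$$

### 7) Misses are frequent

Let $\mathcal F_i$ be generated by the round boundaries, the seed, the noise, the pairs $(\Lambda_s,\kappa_s)$ for $s<i$, and the symbols read before round $i$. The age $a_i$ and the regularity of round $i$ are $\mathcal F_i$-measurable. The fresh variables of round $i$ are independent of $\mathcal F_i$.

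Suppose that round $i$ is regular and $a_i\ge h$. Let $\lambda$ be the smaller of $n$ and the least power of two that is at least $a_i$. Then $\lambda\in\mathcal S$, and
$$\mathbb P(\Lambda_i=\lambda\mid\mathcal F_i)=8/\lambda\ge4/a_i .$$

The value $S_i^\lambda$ is uniform given $\mathcal F_i$. For $\lambda=n$, this holds by the definition of $\tilde P$. For $\lambda<n$, it follows from (b) with $u=i-a_i$.

So, given $\mathcal F_i$, the label and the boxes have the same joint law on $\{\Lambda_i=\lambda\}$ as on $\{\Lambda_i=0\}$. The conditional mean of $O_i$ is therefore the same in both cases; call it $o_i$. Since $\mathbb P(\Lambda_i=0)\ge1/2$, we have $o_i\le2\,\mathbb E[O_i\mid\mathcal F_i]$.

On $\{\Lambda_i=\lambda\}$, the valid index is uniform and independent of the label and the boxes. It is displayed only after the boxes have passed. The round is thus missed with conditional probability $1-o_i/L$. It follows that
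$$\mathbb E\big[a_i\mathbf 1\{i\text{ missed}\}\mid\mathcal F_i\big]\ge4-\frac8L\,\mathbb E[O_i\mid\mathcal F_i].$$

Sum this over the regular rounds with $a_i\ge h$. By (8), (9) and (10),
$$\mathbb E\,\#\{1\le i\le\nu:a_i\ge h\}\le\Big(\frac14+\frac{128}L+o(1)\Big)\nu\le\frac\nu2 .$$
Each missed round accounts for fewer than $h$ rounds of age below $h$. Hence the expected number of missed rounds among $2,\dots,\nu$ is at least $\nu/(2h)-2$.

### 8) Completing the proof

In expectation, these missed rounds contain at least $R(\nu/(2h)-2)=(16-o(1))\ell\nu$ sign slots, and at most $8\ell\nu$ slots are read. By (a), the error under $\tilde P$ is at least
$$(8-o(1))\frac{A^2\ell\nu}T=(8-o(1))Ka^2 .$$
The squared errors are bounded by $4A^2$. So, by step 5, the error under some $P_G$ is at least $7Ka^2$. By (7), this exceeds $K\,V(P_G)+1$ for large $J$.

Given a large $m$, take $J=\lfloor c'm/\log m\rfloor$ with $c'$ small enough that $C\ell\le m$. Then every $P_G$ belongs to $\mathcal M_m$, and $2^n\ge\exp\exp(cm/\log m)$ for a constant $c>0$. ∎
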